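# Sublinear Dependence on the Delay in Accelerated Asynchronous Convex Optimization by Likelihood Compensation

Claude

*Autonomous unpublished manuscript*

## Abstract

With delays up to $\tau$ and condition number $\kappa$, the accelerated asynchronous method of Fang, Huang and Lin needs $O(\tau^2\sqrt\kappa)$ iterations to halve the error. The best known bound is $O(\tau\sqrt\kappa)$, at which extra threads give no speedup. We show that the linear dependence on $\tau$ can be broken when the effective dimension $r$, the trace of the Hessian divided by the smoothness constant, is small. Our randomized algorithm needs
$$O\big(\min\{\tau\sqrt\kappa,\ r^{1/4}\tau^{3/4}\sqrt\kappa+\tau(r\kappa)^{1/3}\}\big)$$
iterations. This holds in any dimension, with any convex regularizer, under adversarial bounded delays, and without continuity of the Hessian. For sums of $n$ functions with $r=1$, which include empirical risk minimization with linear predictors, the algorithm keeps the serial accelerated complexity up to $\tau\approx n^{2/3}$, compared with $\sqrt n$ previously. We prove that this threshold is optimal up to logarithms and that randomization is necessary.

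## 1 Introduction

Asynchronous algorithms let several threads compute gradients at their own pace. The gradient received at iteration $k$ was therefore requested at an earlier time $j(k)\ge k-\tau$. About $m=\tau+1$ gradients can be in progress at once, so a run of $K$ iterations lasts about as long as $K/m$ serial ones. The threads are useful only if $K$ grows more slowly than $m$.

Fang, Huang and Lin [1] accelerated asynchronous gradient descent by momentum compensation. Their Theorem 1 gives $O(m^2\sqrt{L/\epsilon})$ iterations for non-strongly convex (NC) problems and $O(m^2\sqrt\kappa\log(1/\epsilon))$ for strongly convex (SC) ones. Their Theorem 3 treats finite sums.

The factor $m^2$ can be reduced to $m$ by running Nesterov's method (AGD) and waiting for each gradient [2]; see [3] for arbitrary delays. For fixed delays, DREAM [4] attains the same order, up to logarithms, without waiting. For finite sums, the best bound we know comes from mini-batch Katyusha [5] with waiting, and [6] gives a lock-free method. Table 1 compares these results.

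**Table 1.** Iteration counts for SC problems, omitting logarithms.

| Problem | Algorithm | Iterations |
|---|---|---|
| One function | AAGD [1] | $m^2\sqrt\kappa$ |
| | AGD with waiting [2], DREAM [4] | $m\sqrt\kappa$ |
| | **AARG (ours), $r=1$** | $m^{3/4}\sqrt\kappa+m\kappa^{1/3}$ |
| $n$ functions | AASVRG [1] | $n+m\sqrt{n\kappa}$ |
| | AS-Acc-SVRG [6], dense data | $n+\sqrt{mn\kappa}$ |
| | Katyusha [5] with waiting | $n+\sqrt{n\kappa}+m\sqrt\kappa$ |
| | **AARG (ours), $r=1$** | $n+\sqrt{n\kappa}+m^{3/4}\sqrt\kappa+m\kappa^{1/3}$ |

The term $m\sqrt\kappa$ is unavoidable over all smooth convex functions [2, 7], so further progress must involve a finer parameter. We use the trace of the Hessian. A small trace is known to help for quadratics and for functions with Lipschitz Hessians [8], and for a softmax of an explicit linear map [9]. We assume none of these structures. Two difficulties then arise:

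- A small trace alone does not help a serial method, and it does not let a deterministic method benefit from more threads (Theorem 2).
- Randomized parallel methods for nonsmooth problems [10, 11, 12] depend on the ambient dimension, and their batches grow with $1/\epsilon$. Here the number of threads is fixed.

We address them with the Accelerated Asynchronous Reweighted Gradient method (AARG). Our contributions are the following.

1. We improve Theorems 1 and 3 of [1]. In terms of $n$, $m$ and $\kappa$, our bound is never worse than the earlier ones in Table 1. Its delay term is polynomially smaller when $r\ll\min\{m,\sqrt\kappa\}$.
2. We show that the largest delay that permits linear speedup for every $\kappa$ is $\max\{\sqrt n,\ n^{2/3}r^{-1/3}\}$, up to logarithms.
3. We prove lower bounds that match our upper bound, up to logarithms, outside the range $n<r^{1/2}m^{3/2}<\kappa$. Inside that range we do not know whether the exponent $3/4$ is optimal.

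## 2 Preliminaries and Notations

We consider
$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^nf_i.\tag{1}$$
Each $f_i$ is convex and $L$-smooth on $\mathbb R^d$. The function $h$ is proper, closed and convex, and its proximal map is available. A minimizer $x^*$ satisfies $\|x^*\|\le R$. The case $n=1$ is the problem of Theorem 1 in [1].

In the SC case, $h$ is $\mu$-strongly convex with $\mu\le L$, and $\kappa=L/\mu$. In the NC case, $\kappa=LR^2/\epsilon$.

The Hessian of $f$ exists almost everywhere. We say that $f$ has *effective dimension* $r\ge1$ if
$$\operatorname{tr}\nabla^2f(x)\le rL\quad\text{for almost every }x.\tag{2}$$
Every $f$ satisfies (2) with $r=d$. The directions of large curvature may vary arbitrarily with $x$.

A global counter records how many gradients the server has received. A free thread obtains a query $(i,p)$ from the server and later returns $\nabla f_i(p)$. Each return is one *iteration*, whether or not it is used. As in [1], the delays are bounded.

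**Assumption 1.** A query handed out when the counter equals $j$ is answered at an iteration $k\le j+\tau$.

The delays may depend on the queries and on the algorithm's random choices. Throughout, $m=\tau+1$, $\xi\sim\mathcal N(0,I_d)$, and $f_\sigma(x)=\mathbb Ef(x+\sigma\xi)$.

## 3 AARG

### 3.1 Likelihood Compensation

Momentum compensation predicts where the iterate will be when a gradient arrives. It cannot predict the effect of the other gradients in progress. We correct for that effect after the gradient has arrived.

A thread evaluates $\nabla f_i(y+\sigma\xi)$ for a uniformly random $i$. Suppose the iterate has moved from $y$ to $u$ by the time this gradient is used. Let $a=(u-y)/\sigma$, with $a=0$ if $u=y$. Given a snapshot $\tilde x$, define
$$g(u;i,\xi)=\nabla f(\tilde x)+e^{\langle a,\xi\rangle-\|a\|^2/2}\big(\nabla f_i(y+\sigma\xi)-\nabla f_i(\tilde x)\big).\tag{3}$$
The weight is a Gaussian likelihood ratio. It makes (3) unbiased for $\nabla f_\sigma$ at the *current* point $u$, with controlled variance as long as $\|u-y\|\le\sigma$. This reweighting is due to [11, 12]. We add a control variate so that the variance depends on $r$ instead of on a bound for the gradients.

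AARG takes proximal stochastic gradient steps until it runs out of samples or leaves this ball. It then applies only half of the usual momentum update. The halving releases a negative multiple of $\|u-y\|^2$ in the Lyapunov function, which pays for the early exits.

> **Algorithm 1: AARG, one stage** (for $\mu$-strongly convex $h$)
>
> **Input:** $x^0\in\operatorname{dom}h$ and parameters $\theta,\sigma,q,b$ with $qb=m$.
>
> Set $\rho=\frac m{2(n+m)}$, $\gamma=\frac{\theta^2}{q\mu}$ and $z^0=\tilde x^0=x^0$. Compute $\nabla f(\tilde x^0)$.
>
> **For** rounds $s=0,1,\dots$, until $\alpha^0+\dots+\alpha^s\ge40/\theta$:
>
> 1. $y^s=\theta z^s+\rho\tilde x^s+(1-\theta-\rho)x^s$.
> 2. Draw $m$ independent pairs $(i,\xi)$, arranged in $q$ groups of size $b$. Obtain $\nabla f_i(y^s+\sigma\xi)$ and $\nabla f_i(\tilde x^s)$ for each pair.
> 3. Set $u_0=y^s$ and $u_{t+1}=\operatorname{prox}_{\gamma h}(u_t-\gamma g_t)$, where $g_t$ is the average of $g(u_t;i,\xi)$ over group $t$. Stop at the first $T\ge1$ with $T=q$ or $\|u_T-y^s\|>\sigma$.
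> 4. $\alpha^s=T/q$ and $x^{s+1}=(1-\alpha^s)x^s+\frac1q\sum_{t=1}^Tu_t$.
> 5. $z^{s+1}=z^s+\frac1{2\theta}(u_T-y^s)$.
> 6. With probability $\rho\alpha^s$, set $\tilde x^{s+1}=x^s$ and compute $\nabla f(\tilde x^{s+1})$. Otherwise set $\tilde x^{s+1}=\tilde x^s$.
>
> **Output:** $\hat x=\sum_s\alpha^sx^s\big/\sum_s\alpha^s$.

Several other ingredients have precedents. Acceleration through small balls was developed in [11, 13], and [14] avoids a line search by damping the momentum. The inner loop resembles gradient sliding [15]. The snapshot term is the negative momentum of [5], refreshed at random as in [16].

### 3.2 Convergence Results

Let $\Delta$ bound the initial error. We use whichever of the following two settings has the larger $\theta$:
$$\begin{aligned}
\text{(I)}\quad&q=m,\ \ b=1,&&\frac1\theta=\frac{6\sqrt{(n+m)\kappa}}m+\Big(\frac rm\Big)^{1/4}\sqrt\kappa+2(r\kappa)^{1/3},&&\sigma^2=\frac{\theta^3\Delta}{300\mu};\\
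\text{(II)}\quad&q=1,\ \ b=m,&&\frac1\theta=\frac{6\sqrt{(n+m)\kappa}}m+2\sqrt\kappa,&&\sigma=0.
\end{aligned}$$
Setting (II) is a version of mini-batch Katyusha and recovers the known rate. The improvement comes from setting (I). Define
$$N(\kappa)=n+\sqrt{n\kappa}+\min\Big\{m\sqrt\kappa,\ \ r^{1/4}m^{3/4}\sqrt\kappa+m(r\kappa)^{1/3}\Big\}.$$

**Theorem 1.** *Under Assumption 1, repeated stages of Algorithm 1 produce $\hat x$ with $\mathbb EF(\hat x)-F(x^*)\le\epsilon$. The expected number of iterations is*

- *$O\big(N(L/\mu)\log(\Delta_0/\epsilon)\big)$ in the SC case, where $\Delta_0\ge2\epsilon$ is a known bound on the initial error;*
- *$O\big(N(LR^2/\epsilon)+n\log(LR^2/\epsilon)\big)$ in the NC case, for $\epsilon\le LR^2/2$.*

*The hidden constants are absolute.*

Both theorems of this paper are proved in Section 6.

**Corollary 1.** *Let $n=1$ and $m\le\kappa^{2/3}r^{-1/3}$. Then AARG needs $O(r^{1/4}m^{3/4}\sqrt{LR^2/\epsilon})$ iterations for NC and $O(r^{1/4}m^{3/4}\sqrt{L/\mu}\,\log(\Delta_0/\epsilon))$ for SC.*

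Indeed, the condition on $m$ is equivalent to $m(r\kappa)^{1/3}\le r^{1/4}m^{3/4}\sqrt\kappa$.

**Corollary 2.** *If $m\le\max\{\sqrt n,\ n^{2/3}r^{-1/3}\}$, then $N(\kappa)=O(n+\sqrt{n\kappa})$ for every $\kappa$. Thus the speedup is linear.*

The case $m\le\sqrt n$ is immediate. In the other case, $r^{1/4}m^{3/4}\le\sqrt n$ and $m(r\kappa)^{1/3}\le n^{2/3}\kappa^{1/3}\le n+\sqrt{n\kappa}$.

### 3.3 AARG in Implementation

We use a form of asynchronous mini-batching [3, 17]. The server posts the queries of a round, or of a full gradient, as a list. Free threads take successive entries. Once the list is exhausted, they receive dummy queries until all entries have been answered.

**Lemma 1.** *A list of $Q$ queries is answered within $Q+2m$ iterations.*

*Proof.* Suppose the list is posted at counter $k_0$. The answers at iterations $k_0+\tau+1,\dots,k_0+\tau+Q$ belong to queries handed out after the posting. Hence the whole list is handed out by counter $k_0+\tau+Q$, and it is answered by iteration $k_0+2\tau+Q$. ∎

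The server processes the answers in list order, so the distribution of the iterates does not depend on the delays. Unlike in [1], a thread need not know when its answer will arrive. The server's amortized cost per iteration is $O(d)$ arithmetic operations and $O(1)$ proximal steps. It stores $O(m)$ vectors, and it must know $L$, $r$, $\tau$, and either $(\mu,\Delta_0)$ or $R$.

## 4 Lower Bounds

Consider the instances of (1), in all dimensions, with $h=\frac12\|\cdot\|^2$, $L=\kappa$, $R^2=2$ and effective dimension $r$. Fix the delays $j(k)=\max\{k-\tau,0\}$. An algorithm *succeeds in $K$ iterations* if, on every such instance, its output after $K$ iterations has error at most $1/8$ with probability at least $1/2$. Queries may be arbitrary points. Here $L/\mu$ and $LR^2/\epsilon$ have the same order, so the result applies to both SC and NC.

**Theorem 2.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\kappa\ge2$ and $\Lambda=\ln(2m\kappa)$, and suppose $\kappa\ge C_1\Lambda$. Any randomized algorithm that succeeds in $K$ iterations has*
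$$K\ge c_1\Lambda^{-3/2}\Big(n+\sqrt{n\kappa}+m\min\{\sqrt\kappa,(r\kappa)^{1/3}\}\Big).$$
*Any deterministic one has $K\ge c_1m\sqrt{\kappa/\Lambda}$, even when $n=r=1$.*

Markov's inequality converts Theorem 1 to this notion of success. The two theorems therefore match up to logarithms when $r^{1/2}m^{3/2}\le n$ or $r^{1/2}m^{3/2}\ge\kappa$. Taking $\kappa=n$ shows that the threshold in Corollary 2 is optimal up to logarithms.

## 5 Applications

**Empirical risk minimization.** The application studied in [1] is
$$\min_x\ \frac1n\sum_{i=1}^n\phi_i(A_i^\top x)+h(x),$$
with convex $L_2$-smooth scalar losses $\phi_i$. Take $L=L_2\max_i\|A_i\|^2$. Each component has a Hessian of rank at most one, so $r=1$ for every dataset, dense or sparse.

When $\kappa=\Theta(n)$, AARG halves the error in $O(n+mn^{1/3})$ iterations. The corresponding bounds are $O(mn)$ for AASVRG and $O(n+m\sqrt n)$ for Katyusha with waiting. This comparison is in the worst case over the data: Katyusha's delay term is smaller when $f$ is much smoother than its components.

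**Softmax.** Let $n=1$ and $f(x)=\eta\ln\sum_j\exp((A_j^\top x-b_j)/\eta)$ with $\|A_j\|\le1$. The Hessian is $1/\eta$ times the covariance of a distribution on the vectors $A_j$. Hence $L=1/\eta$ and $r=1$, and Corollary 1 applies with access to $\nabla f$ alone.

## 6 Supplementary Materials

Section 6.1 proves Theorem 1, and Section 6.2 proves Theorem 2. Each begins with an outline and has its own local notation.

### 6.1 AARG

Consider one stage with $\mathbb EF(x^0)-F(x^*)\le\Delta$. Let $x_\sigma$ minimize $G=f_\sigma+h$, and set
$$\mathcal E(x)=G(x)-G(x_\sigma),\qquad D(\tilde x,u)=f_\sigma(\tilde x)-f_\sigma(u)-\langle\nabla f_\sigma(u),\tilde x-u\rangle,$$
$$\Psi^s=\mathcal E(x^s)+\mathcal E(\tilde x^s)+\mu\|z^s-x_\sigma\|^2,\qquad\nu=17\gamma rL^2\sigma^2/b.$$
Both parameter settings satisfy
$$\theta,\rho\le\tfrac12,\qquad17\gamma L\le b\rho,\qquad\gamma L\le\tfrac12,\qquad\tfrac12rL\sigma^2\le\tfrac\Delta{16},\qquad\nu\le\tfrac{\theta\Delta}{16}.\tag{4}$$
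The first claim holds because $r,\kappa\ge1$. The second is equivalent to $34(n+m)\kappa\theta^2\le m^2$. The third follows from the second in setting (I), and from $\theta^2\kappa\le1/4$ in setting (II). The last two are trivial in setting (II). In setting (I) they follow from
$$\tfrac12rL\sigma^2=\frac\Delta{600}\,r\kappa\theta^3,\qquad\nu=\frac{17\theta\Delta}{300}\cdot\frac{r\kappa^2\theta^4}m.$$

**Outline of the Proof.**

*Step 1.* We have $0\le f_\sigma-f\le rL\sigma^2/2$. If $\|u-y\|\le\sigma$, the estimator (3) satisfies
$$\mathbb Eg=\nabla f_\sigma(u),\qquad\mathbb E\|g-\nabla f_\sigma(u)\|^2\le17\big(LD(\tilde x,u)+rL^2\sigma^2\big).\tag{5}$$

*Step 2.* Within a round, drop the superscript $s$ and put $c=\theta x_\sigma+\rho\tilde x+(1-\theta-\rho)x$. Let $\mathbb E_t$ condition on the earlier rounds and on groups $0,\dots,t-1$. On the event $t<T$,
$$\mathbb E_t\mathcal E(u_{t+1})\le\rho\mathcal E(\tilde x)+(1-\theta-\rho)\mathcal E(x)+\nu+\frac{\|u_t-c\|^2-\mathbb E_t\|u_{t+1}-c\|^2}{2\gamma}.\tag{6}$$

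*Step 3.* Conditionally on the earlier rounds,
$$\mathbb E\Big[\Psi^{s+1}+\alpha^s\big(\theta\mathcal E(x^s)-\nu\big)+\frac\mu{4\theta^2}\|u_T-y^s\|^2\Big]\le\Psi^s.\tag{7}$$

*Step 4.* One stage gives $\mathbb EF(\hat x)-F(x^*)\le\Delta/4$ in $O(N(\kappa))$ expected iterations.

*Step 5.* Chaining the stages gives Theorem 1.

**Proof of step 1.** The function $f_\sigma$ is convex and $L$-smooth, and $f_\sigma\ge f$ by Jensen's inequality. Gaussian integration by parts applies to the Lipschitz field $\nabla f$ and gives
$$\partial_\sigma f_\sigma(x)=\mathbb E\langle\nabla f(x+\sigma\xi),\xi\rangle=\sigma\,\mathbb E\operatorname{tr}\nabla^2f(x+\sigma\xi)\le\sigma rL.$$
Integrating in $\sigma$ proves the first claim.

Let $\omega$ be the weight in (3). For any test function $\chi$, completing the square gives
$$\mathbb E[\omega\chi(\xi)]=\mathbb E\chi(\xi+a),\qquad\mathbb E[\omega^2\chi(\xi)]=e^{\|a\|^2}\mathbb E\chi(\xi+2a).$$
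The first identity proves unbiasedness. By the second identity and $\|a\|\le1$, the variance is at most
$$e\,\mathbb E\|\nabla f_i(u+\sigma a+\sigma\xi)-\nabla f_i(\tilde x)\|^2.$$
We split this difference into three parts. Recall that a convex $L$-smooth function satisfies
$$\|\nabla f_i(p)-\nabla f_i(p')\|^2\le2L\big(f_i(p)-f_i(p')-\langle\nabla f_i(p'),p-p'\rangle\big).$$
Smoothness bounds the first part, and this inequality bounds the other two:
$$\begin{aligned}
\mathbb E\|\nabla f_i(u+\sigma a+\sigma\xi)-\nabla f_i(u+\sigma\xi)\|^2&\le L^2\sigma^2,\\
\mathbb E\|\nabla f_i(\tilde x+\sigma\xi)-\nabla f_i(u+\sigma\xi)\|^2&\le2LD(\tilde x,u),\\
\mathbb E\|\nabla f_i(\tilde x+\sigma\xi)-\nabla f_i(\tilde x)\|^2&\le2L\big(f_\sigma(\tilde x)-f(\tilde x)\big)\le rL^2\sigma^2.
\end{aligned}$$
The variance is at most $3e$ times their sum. Since $r\ge1$ and $6e<17$, (5) follows.

**Proof of step 2.** The event $t<T$ and the point $u_t$ are determined before group $t$ is used. On this event $\|u_t-y\|\le\sigma$, so (5) applies. Put $\zeta=g_t-\nabla f_\sigma(u_t)$.

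Optimality of the proximal step and smoothness give
$$h(u_{t+1})+\langle g_t,u_{t+1}-c\rangle\le h(c)+\frac{\|u_t-c\|^2-\|u_{t+1}-c\|^2-\|u_{t+1}-u_t\|^2}{2\gamma},$$
$$f_\sigma(u_{t+1})\le f_\sigma(u_t)+\langle\nabla f_\sigma(u_t),u_{t+1}-u_t\rangle+\tfrac L2\|u_{t+1}-u_t\|^2.$$
Add these inequalities. Then use $\gamma L\le1/2$, $\mathbb E_t\zeta=0$, and
$$\langle\zeta,u_t-u_{t+1}\rangle\le\gamma\|\zeta\|^2+\tfrac1{4\gamma}\|u_{t+1}-u_t\|^2.$$
The result is
$$\mathbb E_tG(u_{t+1})\le H(c)+\gamma\mathbb E_t\|\zeta\|^2+\frac{\|u_t-c\|^2-\mathbb E_t\|u_{t+1}-c\|^2}{2\gamma},$$
where $H(p)=f_\sigma(u_t)+\langle\nabla f_\sigma(u_t),p-u_t\rangle+h(p)$.

The function $H$ is convex, $H\le G$, and $H(\tilde x)=G(\tilde x)-D(\tilde x,u_t)$. Hence
$$H(c)\le\theta G(x_\sigma)+\rho G(\tilde x)+(1-\theta-\rho)G(x)-\rho D(\tilde x,u_t).$$
Since $g_t$ averages $b$ independent samples, (4) and (5) give $\gamma\mathbb E_t\|\zeta\|^2\le\rho D(\tilde x,u_t)+\nu$. The terms in $D$ cancel, which proves (6).

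**Proof of step 3.** Multiply (6) by the indicator of $t<T$, sum over $0\le t<q$, take expectations, and divide by $q$. Since $\gamma q=\theta^2/\mu$,
$$\mathbb E\Big[\frac1q\sum_{t=1}^T\mathcal E(u_t)\Big]\le\mathbb E[\alpha]\big(\rho\mathcal E(\tilde x)+(1-\theta-\rho)\mathcal E(x)+\nu\big)+\frac\mu{2\theta^2}\mathbb E\big[\|y-c\|^2-\|u_T-c\|^2\big].$$
By lines 1 and 5 of Algorithm 1, $\theta(z^s-x_\sigma)=y-c$, and $\theta(z^{s+1}-x_\sigma)$ is the midpoint of $y-c$ and $u_T-c$. The parallelogram law gives
$$\|y-c\|^2-\|u_T-c\|^2=2\theta^2\big(\|z^s-x_\sigma\|^2-\|z^{s+1}-x_\sigma\|^2\big)-\tfrac12\|u_T-y\|^2.$$
Convexity and line 4 give
$$\mathcal E(x^{s+1})\le(1-\alpha)\mathcal E(x)+\frac1q\sum_{t=1}^T\mathcal E(u_t).$$
Line 6 gives
$$\mathbb E\,\mathcal E(\tilde x^{s+1})=\mathcal E(\tilde x)+\rho\,\mathbb E[\alpha]\big(\mathcal E(x)-\mathcal E(\tilde x)\big).$$
Combining these four relations proves (7).

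**Proof of step 4.** Step 1 and (4) give $F\le G\le F+\Delta/16$. By strong convexity, $\Psi^0\le4\mathcal E(x^0)$, so $\mathbb E\Psi^0\le68\Delta/16$.

Let $\Gamma=\sum_s\alpha^s$, so that $40\le\theta\Gamma\le41$. The number of rounds is bounded because $\alpha^s\ge1/q$. Whether a round is executed depends only on the earlier rounds. We may therefore sum (7) over the executed rounds. Jensen's inequality then gives
$$40\,\mathbb E\,\mathcal E(\hat x)+\frac\mu{4\theta^2}\,\mathbb E\sum_s\|u_T^s-y^s\|^2\le\frac{68+41}{16}\Delta\le7\Delta,\tag{8}$$
where $u^s_T$ is the last inner iterate of round $s$. In particular,
$$\mathbb EF(\hat x)-F(x^*)\le\frac{7\Delta}{40}+\frac\Delta{16}\le\frac\Delta4.$$

It remains to count iterations. At most $41/\theta$ rounds have $T=q$. A round with $T<q$ occurs only in setting (I), and it contributes at least $\mu\sigma^2/(4\theta^2)=\theta\Delta/1200$ to the second term of (8). So the expected number of such rounds is at most $8400/\theta$.

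By Lemma 1, a round costs at most $4m$ iterations, and a full gradient costs at most $n+2m\le m/\rho$. The expected number of full gradients after the first is $\rho\,\mathbb E\Gamma\le41\rho/\theta$. The expected total is therefore $O(n+m/\theta)$. For the setting with the larger $\theta$, this is $O(N(\kappa))$.

**Proof of step 5.** In the SC case, run stages with $\Delta=4^{-l}\Delta_0$ for $l=0,1,\dots$, each starting from the previous output. By step 4, $\lceil\log_4(\Delta_0/\epsilon)\rceil$ stages suffice.

In the NC case we use decreasing regularization, as in [18]. Put
$$\mu_l=2^{-l}L,\qquad F_l=F+\frac{\mu_l}2\|\cdot\|^2,\qquad\Delta_l=\mu_lR^2,$$
and absorb the quadratic term into $h$. Comparison with $x^*$ shows that the minimizer of $F_l$ has norm at most $R$. One proximal gradient step of size $1/L$ from the origin gives a point whose $F_0$-error is at most $LR^2/2\le\Delta_0$.

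Stage $l$ reduces the expected $F_l$-error from $\Delta_l$ to $\Delta_l/4$. We have $F_{l+1}\le F_l$, and evaluating $F_l$ at the minimizer of $F_{l+1}$ gives $\min F_l\le\min F_{l+1}+\Delta_l/4$. So the output has expected $F_{l+1}$-error at most $\Delta_l/2=\Delta_{l+1}$, as the next stage requires.

After stage $l=\lceil\log_2\kappa\rceil$, the expected $F$-error is at most $\Delta_l/4+\Delta_l/2\le\epsilon$. Stage $l$ costs $O(N(2^l))$, and $N(2^l)-n$ grows by a factor between $2^{1/3}$ and $2^{1/2}$ per stage. The total is $O(N(\kappa)+n\log\kappa)$. ∎

### 6.2 Lower Bounds

The construction builds on Nemirovski's maximum of shifted linear functions [19]. Its norm term plays the role of the wall in [11], and the use of separate blocks for finite sums follows [20]. The additional work is to control the trace while allowing unbounded queries. The difficulty in step 3, that one smoothed gradient may reveal many pieces, is also treated in [21] for a different family.

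**Outline of the Proof.**

*Step 1.* We construct a smooth maximum of $M$ pieces whose Hessian has small trace.

*Step 2.* We show that $m$ consecutive iterations reveal at most one piece. This gives the delay terms.

*Step 3.* We show that, even without the norm term, a query reveals $O(\log M)$ pieces on average. This gives the serial terms.

**Proof of step 1.** Let $M\ge2$, $\delta=1/(32M)$ and $P=2+\ln M$. For $a\in\mathbb R^M$, define
$$S(a)=\max_{p\ge0,\ \sum_lp_l=1}\Big\{\langle p,a\rangle-\frac{\delta P}{P+1}\sum_lp_l^{1+1/P}\Big\}.$$
This function is convex and nondecreasing, and $\max_la_l-\delta\le S(a)\le\max_la_l$. Its gradient is the unique maximizer
$$p_l=\big((a_l-t)/\delta\big)_+^P,$$
where $t$ is determined by $\sum_lp_l=1$.

Call $l$ *active* if $p_l>0$. Since $t\ge\max_{l'}a_{l'}-\delta$, every active $l$ has $a_l>\max_{l'}a_{l'}-\delta$. Deleting inactive indices does not change the maximizer.

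By the implicit function theorem, $S$ is twice continuously differentiable. With $\pi_l=(P/\delta)p_l^{1-1/P}$,
$$\nabla^2S=\operatorname{diag}(\pi)-\frac{\pi\pi^\top}{\sum_l\pi_l},\qquad\sum_l\pi_l\le\frac P\delta M^{1/P}\le\frac{eP}\delta.$$

For unit vectors $v_1,\dots,v_M\in\mathbb R^d$ and $0\le\beta\le\delta/2$, set
$$\psi(w)=\sqrt{4\delta^2+\beta^2\|w\|^2},\qquad a_l(w)=\sqrt M\langle v_l,w\rangle+(M-l)\psi(w),\qquad\varphi(w)=S(a(w)).$$
Then $\varphi$ is convex, $\|\nabla a_l\|^2\le4M$, and $\nabla^2a_l\preceq\frac{M\beta^2}{2\delta}I=16M^2\beta^2I$. The chain rule gives $\nabla^2\varphi\preceq\sum_l\pi_l\nabla a_l\nabla a_l^\top+16M^2\beta^2I$. Therefore
$$\|\nabla^2\varphi\|\le350PM^2,\qquad\operatorname{tr}\nabla^2\varphi\le350PM^2+16M^2\beta^2d.\tag{9}$$

Call the vectors *nearly orthogonal* if $|\langle v_l,v_{l'}\rangle|\le\delta$ for all $l\ne l'$. Assume this, and put $\Phi=\varphi+\frac12\|\cdot\|^2$ and $w^\circ=-M^{-1/2}\sum_lv_l$. Then $\|w^\circ\|^2\le33/32$ and $\psi(w^\circ)\le3\delta$, so
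$$\Phi(w^\circ)\le-\frac{31}{32}+\frac3{32}+\frac{33}{64}=-\frac{23}{64}.$$
If some $l$ has $\sqrt M|\langle v_l,w\rangle|\le\|w\|/4$, then $\Phi(w)\ge-\delta-\|w\|/4+\|w\|^2/2\ge-1/16$. Thus
$$\min_l\sqrt M|\langle v_l,w\rangle|\le\|w\|/4\quad\Longrightarrow\quad\Phi(w)-\min\Phi>1/4.\tag{10}$$
Finally, a maximum is at least an average, so $\Phi(w)\ge-\delta-\langle w^\circ,w\rangle+\|w\|^2/2\ge-35/64$. Also $\Phi(0)\le1/16$. By strong convexity, the minimizer of $\Phi$ has squared norm at most $2$.

**Proof of step 2.** Take $f_i=\varphi$ for all $i$, and suppose $K\le m(M-1)$. Assign the query answered at iteration $k\in\{0,\dots,K-1\}$ to layer $\lfloor k/m\rfloor+1$, and assign the output to layer $M$. Because of the delays, a point in layer $s$ depends only on answers from earlier layers.

Consider a simulated run that answers the queries of layer $s$ using only the pieces $l\le s$. Its points in layer $s$ depend only on $v_1,\dots,v_{s-1}$ and the random seed. Suppose that every point $w$ of every layer $s$ satisfies
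$$\sqrt M|\langle v_l,w\rangle|\le\beta\|w\|/4\qquad\text{for all }l\ge s.\tag{11}$$
Then, for $l>s$,
$$a_s(w)-a_l(w)\ge\psi(w)-\beta\|w\|/2\ge\psi(w)/2\ge\delta,$$
so $l$ is inactive. By induction, the simulated and true runs coincide. If the vectors are nearly orthogonal, (10) shows that the output has error greater than $1/4$.

*Deterministic algorithms.* Take $\beta=0$ and $d$ large. Choose $v_s$ orthogonal to $v_1,\dots,v_{s-1}$ and to all points in layers up to $s$. Then (11) holds. Let $M=\lfloor c_0\sqrt{\kappa/\Lambda}\rfloor$ with a small absolute constant $c_0$. By (9), the instance is admissible with $r=1$.

*Randomized algorithms.* Draw the $v_l$ independently and uniformly from the unit sphere. Put $\Lambda'=2\ln(16mM^2)$ and $\beta=4\sqrt{M\Lambda'/d}$. For a fixed $w$, the spherical cap bound gives
$$\Pr\big(|\langle v_l,w\rangle|>\sqrt{\Lambda'/d}\,\|w\|\big)\le2e^{-\Lambda'/2}=\frac1{8mM^2}.$$
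Condition (11) involves at most $mM^2$ pairs, so it fails with probability at most $1/8$.

Take $d$ so large that $\beta\le\delta/2$ and near orthogonality fails with probability at most $1/8$. By averaging, there is a nearly orthogonal choice of vectors on which the algorithm fails with probability at least $3/4$. The trace in (9) is at most $350PM^2+256M^3\Lambda'$. Hence the instance is admissible for
$$M=\Big\lfloor c_0\min\big\{\sqrt{\kappa/\Lambda},\ (r\kappa/\Lambda)^{1/3}\big\}\Big\rfloor.$$

In both cases, a sufficiently large $C_1$ ensures $M\ge2$. Success thus requires $K>m(M-1)$, which gives the two delay terms.

**Proof of step 3.** Write $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$. Set $f_i(x)=\varphi_i(\sqrt n\,x_i)$, where the $\varphi_i$ have $\beta=0$ and independent uniform unit vectors $v_{il}$. Then
$$F(x)=\frac1n\sum_i\Phi_i(\sqrt n\,x_i).$$
Both the smoothness constant of $f_i$ and $\operatorname{tr}\nabla^2f$ are at most $350nPM^2$. Take $M=\lfloor c_0\sqrt{\kappa/(n\Lambda)}\rfloor$, and assume first that $M\ge16$. If each block is nearly orthogonal, the instance is admissible with $r=1$.

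Fix the random seed. Let $I_k$ be the set of pieces $(i,l)$ of the queried component that are active for the first time at the $k$-th query. We claim that
$$\mathbb E\,2^{|I_1|+\dots+|I_K|}\le(16M)^K.\tag{12}$$

Fix a sequence $(J_1,\dots,J_K)$ of disjoint sets of pieces. Consider the simulated run that answers query $k$ using only the pieces in $J_1\cup\dots\cup J_k$, and answers zero if the queried component has none. Its $k$-th query is determined by $J_1,\dots,J_{k-1}$ and the vectors they index.

Let $B_k$ be the event that all pieces in $J_k$ belong to the queried component and that their values at this query differ pairwise by less than $\delta$. This event depends only on the vectors indexed by $J_1,\dots,J_k$. If $(I_k)=(J_k)$, then the simulated and true runs coincide and every $B_k$ holds.

Condition on the vectors indexed by $J_1,\dots,J_{k-1}$. The remaining pieces of the queried component have values $a_l=X_l+2\delta(M-l)$, where the $X_l$ are independent and identically distributed. For any real $t$,
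$$\sum_l\Pr(|a_l-t|<\delta)\le1,$$
because the corresponding intervals for the $X_l$ are disjoint.

Now sum the conditional probability of $B_k$ over all sets $J_k$ of a given size $j\ge1$. Choose one element in at most $M$ ways and condition on its value $t$. By independence and the last display, the sum over the other $j-1$ elements is at most $1/(j-1)!$. Hence
$$\sum_{J_k}2^{|J_k|}\Pr(B_k\mid\text{earlier vectors})\le1+M\sum_{j\ge1}\frac{2^j}{(j-1)!}=1+2e^2M\le16M.$$
The left side of (12) is at most $\sum_{(J_k)}2^{\sum_k|J_k|}\Pr(B_1\cap\dots\cap B_K)$. Summing out $J_K,\dots,J_1$ in this order proves (12).

Suppose $K\le nM/(4\log_2(16M))$. By (12) and Markov's inequality, more than $nM/2$ pieces are revealed with probability at most $2^{-nM/4}\le1/16$. Otherwise, at least half of the components keep an unrevealed piece.

For each fixed sequence $(J_k)$, the simulated output $\hat x$ is independent of the vectors outside $\bigcup_kJ_k$. The number of sequences does not depend on $d$. So, by a union bound, as $d\to\infty$ the following holds with probability tending to one, uniformly in the seed: every block is nearly orthogonal, and every unrevealed piece has $\sqrt M|\langle v_{il},\hat x_i\rangle|\le\|\hat x_i\|/4$.

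For large $d$, (10) then shows that with probability at least $3/4$ the instance is admissible and the error exceeds $1/8$. Success therefore requires $K=\Omega(\sqrt{n\kappa}/\Lambda^{3/2})$.

If $M<16$, then $\sqrt{n\kappa}=O(n\sqrt\Lambda)$. So it remains only to show that success always requires $K>n/4$. Let one uniformly chosen component be $n\langle v,x\rangle$, with $v$ a uniform unit vector, and let the other components be zero. The error is then $\frac12\|x+v\|^2$. With $K\le n/4$ queries, the algorithm misses this component with probability at least $3/4$. In that case its output is independent of $v$, and it lies within $1/2$ of $-v$ with probability tending to zero as $d\to\infty$.

The largest of the three randomized bounds is at least a third of their sum, which proves Theorem 2. ∎

## References

[1] C. Fang, Y. Huang, Z. Lin. Accelerating asynchronous algorithms for convex optimization by momentum compensation. arXiv:1802.09747, 2018.

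[2] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.

[3] A. Attia, O. Gaash, T. Koren. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. arXiv:2408.07503, 2024.

[4] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.

[5] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. JMLR 18, 2018.

[6] K. Zhou, A. M.-C. So, J. Cheng. Accelerating perturbed stochastic iterates in asynchronous lock-free optimization. arXiv:2109.15292, 2021.

[7] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

[8] Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

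[9] I. Karmarkar, L. O'Carroll, A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

[10] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.

[11] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.

[12] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.

[13] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.

[14] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. NeurIPS, 2022.

[15] G. Lan. Gradient sliding for composite optimization. Math. Program., 2016.

[16] D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020.

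[17] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.

[18] Z. Allen-Zhu, E. Hazan. Optimal black-box reductions between optimization objectives. NeurIPS, 2016.

[19] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

[20] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[21] Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
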